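# A short proof of the closedness criteria for stable robust duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Goberna, López and Volle characterized stable robust duality and stable strong robust duality by closedness properties of certain unions of projected ε-subdifferentials. They assume that the robust objective is proper and equals the supremum of the biconjugate perturbation functions at the null parameters, and that the negative of the dual value function is convex. For the strong version, the objective must also not be affine on its domain. We give a short, self-contained proof of both theorems under the same hypotheses. The sets involved are, up to dual attainment, the sublevel sets of one convex function, so a line segment and the biconjugation theorem are all that is needed. The proof also shows that stable robust duality can be tested at a single, arbitrary feasible point.

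**Key words** Stable robust duality - Stable strong robust duality - Sublevel sets - Fenchel duality

## 1 Introduction

Closedness of sums of ε-subdifferentials was proposed as a condition for zero duality gap by Bertsekas [1], whose result was corrected and extended in [3]. For sums of convex functions, Borwein, Burachik and Yao [2] found a variant of this condition that characterizes the absence of a gap under all linear perturbations. Boţ and Grad [4] related ε-subdifferential formulas for a perturbation function to lower semicontinuity and closedness conditions. Conjugate duality under uncertainty is studied in [11], and its connection with ε-subdifferentials in [6] and [8]. This note concerns the two main theorems of Dinh, Goberna, López and Volle [7], which give closedness criteria in the uncertain setting.

The model is that of [6, 7]. Let $U$ be a nonempty set, let $X$ and $Y_u$, $u\in U$, be locally convex Hausdorff spaces, and let $F_u:X\times Y_u\to\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$. Write $0_u$ for the origin of $Y_u$ and $\Delta:=\{(u,y_u^*):u\in U,\ y_u^*\in Y_u^*\}$. Each $x^*\in X^*$ determines a robust problem and its optimistic dual,

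$$(\mathrm{RP})_{x^*}:\ \inf_{x\in X}\Big\{\sup_{u\in U}F_u(x,0_u)-\langle x^*,x\rangle\Big\},\qquad (\mathrm{ODP})_{x^*}:\ \sup_{(u,y_u^*)\in\Delta}-F_u^*(x^*,y_u^*).$$

Their values are $-p^*(x^*)$ and $-q(x^*)$, where

$$p:=\sup_{u\in U}F_u(\cdot,0_u),\qquad q:=\inf_{(u,y_u^*)\in\Delta}F_u^*(\cdot,y_u^*).$$

Let $A$ be the set of points of $X^*$ at which the infimum defining $q$ is attained. It contains every point where $q=+\infty$. The two properties of interest are:

- *stable robust duality*: $p^*=q$;
- *stable strong robust duality*: $p^*=q$ and $A=X^*$.

As in [7], **we assume throughout that $\operatorname{dom}p\neq\emptyset$**. The main results use the hypothesis

$$q\text{ is convex}\quad\text{and}\quad p=\sup_{u\in U}F_u^{**}(\cdot,0_u).\tag{H}$$

Under (H), [7, Theorem 3.2] characterizes stable robust duality through the closures of the sets $D^\varepsilon(x)$ defined in (2.3) below. If moreover $p$ is not affine on its domain, [7, Theorem 3.3] says that stable strong robust duality is equivalent to the closedness of these sets.

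The proofs in [7], the only ones we know, pass through $\partial^\varepsilon p$. They use two subdifferential characterizations of duality imported from [6, Theorems 6.1 and 7.1]. They also use the formula $\partial^\varepsilon p(x)=\overline{D^\varepsilon(x)}$ of [7, Proposition 3.3], which rests on two further lemmas, on biconjugation, and on a result from [9] about sublevel sets of lower semicontinuous hulls.

Our proof needs neither those characterizations nor that formula, and $\partial^\varepsilon p$ does not appear in it. For one fixed $x\in\operatorname{dom}p$, the sets $D^\varepsilon(x)$ already describe all the sublevel sets of an affine perturbation of $q$. The closedness conditions therefore give the lower semicontinuity of $q$ directly. This also explains why one point $x$ is enough to test stable robust duality.

Section 2 fixes the notation. Section 3 proves the two theorems and then derives some complements. Section 4 recovers the results of [7] on the sum of two functions.

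## 2 Preliminaries

The space $X^*$ carries the weak\* topology, so its dual is $X$. Closures and lower semicontinuity (lsc) in $X^*$ refer to this topology. For an extended real-valued function $h$, we denote by $\overline h$ its lsc hull, by $h^*$ its Fenchel conjugate, and by $[h\le r]$, $[h<r]$, $[h=r]$ the sets where the indicated relation holds. For $\varepsilon\ge0$ and $h(a)\in\mathbb R$,

$$\partial^\varepsilon h(a):=\{z^*:\ h^*(z^*)+h(a)-\langle z^*,a\rangle\le\varepsilon\}.$$

If $h(a)\notin\mathbb R$, then $\partial^\varepsilon h(a):=\emptyset$. We write $\partial h$ for $\partial^0h$.

We say that $p$ is *not affine on* $\operatorname{dom}p$ if no continuous affine function agrees with $p$ there. This is the weakest reading of the phrase, since it holds whenever $p$ fails to be affine on $\operatorname{dom}p$ in the algebraic sense.

Since $F_u^*(x^*,y_u^*)\ge\langle x^*,x\rangle-F_u(x,0_u)\ge\langle x^*,x\rangle-p(x)$ for all $x$, we have weak duality:

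$$p^*\le q.\tag{2.1}$$

Interchanging suprema gives

$$q^*=\sup_{u\in U}F_u^{**}(\cdot,0_u).\tag{2.2}$$

Thus (H) says that $q$ is convex and $p=q^*$.

Let $\varepsilon\ge0$ and $x\in\operatorname{dom}p$. Following [7], put $I^\varepsilon(x):=\{u\in U:p(x)-F_u(x,0_u)\le\varepsilon\}$ and

$$D^\varepsilon(x):=\bigcup_{\substack{\varepsilon_1+\varepsilon_2=\varepsilon\\ \varepsilon_1,\varepsilon_2\ge0}}\ \bigcup_{u\in I^{\varepsilon_1}(x)}\operatorname{proj}_{X^*}\big(\partial^{\varepsilon_2}F_u(x,0_u)\big),\qquad C^\varepsilon(x):=\bigcap_{\eta>0}D^{\varepsilon+\eta}(x).\tag{2.3}$$

For $x\notin\operatorname{dom}p$ both sets are empty by definition, as is $\partial^\varepsilon p(x)$. The conditions below are trivially satisfied at such points, so the proofs consider only $x\in\operatorname{dom}p$.

We use one classical result, the Fenchel–Moreau biconjugation theorem [12, Section 2.3]. Its usual proof (compare [5, Theorem 1.11]) is recalled so that the note depends only on the Hahn–Banach separation theorem.

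**Lemma 2.1 (Biconjugation)** *If $h:X^*\to\mathbb R_\infty$ is proper and convex and has a continuous affine minorant, then $h^{**}=\overline h$.*

*Proof.* Subtracting the minorant, we may suppose $h\ge0$. As $h^{**}$ is an lsc minorant of $h$, we have $h^{**}\le\overline h$. Let $r<\overline h(x^*)$ be real. Separating $(x^*,r)$ from the closed convex set $\overline{\operatorname{epi}h}$ gives $v\in X$ and $s,\alpha\in\mathbb R$ with

$$\langle z^*,v\rangle-st\le\alpha<\langle x^*,v\rangle-sr\quad\text{for all }(z^*,t)\in\operatorname{epi}h.$$

Letting $t\to+\infty$ shows that $s\ge0$. Since $t\ge0$ on $\operatorname{epi}h$, both inequalities survive a small increase of $s$, so we may take $s>0$. Then $h^*(v/s)\le\alpha/s$, whence $h^{**}(x^*)>r$. ∎

## 3 Using sublevel sets in robust duality

For $x\in\operatorname{dom}p$ define

$$h_x:=q-\langle\cdot,x\rangle+p(x).$$

This is the gap between the value of $(\mathrm{RP})_{x^*}$ at $x$ and the optimal dual value, viewed as a function of $x^*$. By (2.1), $h_x\ge0$. In particular, $q$ has a continuous affine minorant.

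**Lemma 3.1** *For $x\in\operatorname{dom}p$ and $\varepsilon\ge0$,*

$$D^\varepsilon(x)=[h_x<\varepsilon]\cup\big([h_x=\varepsilon]\cap A\big),\qquad C^\varepsilon(x)=[h_x\le\varepsilon].\tag{3.1}$$

*Proof.* For $(u,y_u^*)\in\Delta$, the number $F_u(x,0_u)$ is finite and

$$F_u^*(x^*,y_u^*)-\langle x^*,x\rangle+p(x)=\big[p(x)-F_u(x,0_u)\big]+\big[F_u^*(x^*,y_u^*)+F_u(x,0_u)-\langle x^*,x\rangle\big].$$

Both brackets are nonnegative. The first is at most $\varepsilon_1$ exactly when $u\in I^{\varepsilon_1}(x)$. The second is at most $\varepsilon_2$ exactly when $(x^*,y_u^*)\in\partial^{\varepsilon_2}F_u(x,0_u)$. Hence $x^*\in D^\varepsilon(x)$ if and only if the left-hand side is at most $\varepsilon$ for some $(u,y_u^*)\in\Delta$. The infimum of the left-hand side over $\Delta$ is $h_x(x^*)$, and it is attained exactly when $x^*\in A$. This proves the first formula, and the second follows by intersection. ∎

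**Lemma 3.2** *Assume* (H). *For $x\in\operatorname{dom}p$ and $\varepsilon>0$,*

$$D^\varepsilon(x)\subset C^\varepsilon(x)\subset\overline{D^\varepsilon(x)}.\tag{3.2}$$

*Proof.* The first inclusion is in (3.1). Since $\inf h_x=p(x)-q^*(x)=0$, some $a^*$ satisfies $h_x(a^*)<\varepsilon$. If $h_x(x^*)\le\varepsilon$, convexity gives $h_x((1-t)x^*+ta^*)<\varepsilon$ for $0<t\le1$. These points lie in $D^\varepsilon(x)$ and tend to $x^*$ as $t\to0$. ∎

The equivalence of (i) and (ii) in the next theorem is [7, Theorem 3.2]. Statement (iii) is the one-point test.

**Theorem 3.1 (Stable robust duality)** *Assume* (H) *and fix any $x_0\in\operatorname{dom}p$. The following are equivalent:*

(i) $p^*=q$;

(ii) $C^\varepsilon(x)=\overline{D^\varepsilon(x)}$ *for all $\varepsilon>0$ and $x\in X$;*

(iii) $C^\varepsilon(x_0)$ *is closed for all $\varepsilon>0$.*

*Proof.* [(i) ⟹ (ii)] The conjugate $p^*=q$ is lsc, so $C^\varepsilon(x)=[h_x\le\varepsilon]$ is closed. Now apply (3.2).

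[(ii) ⟹ (iii)] This is immediate.

[(iii) ⟹ (i)] The sublevel sets of $h_{x_0}$ are closed at positive levels, hence also at level $0$, and they are empty at negative levels. So $h_{x_0}$ is lsc, and therefore so is $q$. As $q$ is convex and proper, Lemma 2.1 gives $q=q^{**}=p^*$. ∎

The next theorem is [7, Theorem 3.3].

**Theorem 3.2 (Stable strong robust duality)** *Consider the statements:*

(i) *stable strong robust duality holds;*

(ii) $D^\varepsilon(x)$ *is closed for all $\varepsilon\ge0$ and $x\in X$;*

(iii) $D^\varepsilon(x)$ *is closed for all $\varepsilon>0$ and $x\in X$.*

*Then* (i) ⟹ (ii) ⟹ (iii). *If* (H) *holds and $p$ is not affine on $\operatorname{dom}p$, all three are equivalent.*

*Proof.* [(i) ⟹ (ii)] Since $A=X^*$, (3.1) gives $D^\varepsilon(x)=[h_x\le\varepsilon]$. This set is closed because $q=p^*$ is lsc.

[(ii) ⟹ (iii)] This is immediate.

[(iii) ⟹ (i)] By (3.2), $C^\varepsilon(x)=D^\varepsilon(x)$ is closed for every $\varepsilon>0$, so $p^*=q$ by Theorem 3.1. It remains to show that $x^*\in A$ when $q(x^*)$ is finite. As $p$ differs from $\langle x^*,\cdot\rangle-q(x^*)$ at some $x\in\operatorname{dom}p$, we have $\varepsilon:=h_x(x^*)>0$ there. Then $x^*\in C^\varepsilon(x)=D^\varepsilon(x)$, and (3.1) gives $x^*\in A$. ∎

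This completes the proof of the two theorems.

**Remark 3.1** The ingredients have the following sources.

- The splitting into two nonnegative brackets is standard in ε-subdifferential calculus; see [10], [3, proof of Theorem 4] and [7, Lemma 3.2].
- The second formula in (3.1) appears, for the inverse multifunctions, as [6, (3.12)].
- The function $h_x$ occurs in the proof of [7, Proposition 3.3], and the segment in Lemma 3.2 is the classical argument behind [9, Lemma 1.1].
- The link between stable duality and lower semicontinuity of $q$ is in [7, Proposition 3.1] and, for sums, in [2, Theorem 3.2].
- The final choice of $\varepsilon$ in Theorem 3.2 is the one made in [7].

What we add is the direct passage from the closedness conditions to lower semicontinuity at one fixed $x$, which removes the intermediate theory of $\partial^\varepsilon p$.

The same argument sharpens [7, Corollary 3.2], where closedness is required at every point. It also gives a criterion for strong duality that covers affine $p$.

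**Corollary 3.1** *Assume* (H) *and fix $x_0\in\operatorname{dom}p$.*

(a) *If $D^\varepsilon(x_0)$ is closed for all $\varepsilon>0$, then $p^*=q$ and $A\supset X^*\setminus\partial p(x_0)$.*

(b) *Stable strong robust duality holds if and only if $D^\varepsilon(x_0)$ is closed for all $\varepsilon>0$ and $D^0(x_0)=\partial p(x_0)$.*

*Proof.* (a) By (3.2), $C^\varepsilon(x_0)=D^\varepsilon(x_0)$ is closed for all $\varepsilon>0$, so $p^*=q$ by Theorem 3.1. Hence $\partial p(x_0)=[h_{x_0}=0]$. Outside this set, either $h_{x_0}(x^*)=+\infty$ or $h_{x_0}(x^*)=\varepsilon\in\,]0,+\infty[$. In the first case $x^*\in A$ trivially. In the second, $x^*\in C^\varepsilon(x_0)=D^\varepsilon(x_0)$, and $x^*\in A$ by (3.1).

(b) When $p^*=q$, (3.1) gives $D^0(x_0)=\partial p(x_0)\cap A$. Combine this with (a) and the implication (i) ⟹ (iii) of Theorem 3.2. ∎

**Example 3.1** Take $X=\mathbb R$, $U=\,]0,+\infty[$, $Y_u=\{0\}$ and $F_u(x,0)=\varphi(x)-u$, where $\varphi:\mathbb R\to\mathbb R$ is convex. Then $p=\varphi$, $q=\varphi^*$ and (H) holds, but no finite value of $q$ is attained. So stable strong robust duality fails.

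If $\varphi=0$, every $D^\varepsilon(x)$ is $\{0\}$ or $\emptyset$, and thus closed. The non-affinity assumption in Theorem 3.2 therefore cannot be dropped. If $\varphi=|\cdot|$, every $D^\varepsilon(0)$ is $[-1,1]$ or $\emptyset$. Closedness at a single point is therefore not enough in Theorem 3.2.

For Section 4 we record the characterizations that do involve $\partial^\varepsilon p$. The equivalence of (i)–(iii) below is contained in [7, Theorems 2.1 and 3.1], and the proof of (iii) ⟹ (i) is the one given there. Condition (iv) is modelled on [2].

**Proposition 3.1** *The following are equivalent:*

(i) $p^*=q$;

(ii) $\partial^\varepsilon p(x)=C^\varepsilon(x)$ *for all $\varepsilon\ge0$ and $x\in X$;*

(iii) *for some $\delta>0$, $\partial^\varepsilon p(x)\subset D^{\delta\varepsilon}(x)$ for all $\varepsilon>0$ and $x\in X$.*

*Under* (H) *they are also equivalent to:*

(iv) *for some $\delta>0$, $\overline{D^\varepsilon(x)}\subset D^{\delta\varepsilon}(x)$ for all $\varepsilon>0$ and $x\in X$.*

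*Proof.* [(i) ⟹ (ii)] Both sets equal $[h_x\le\varepsilon]$.

[(ii) ⟹ (iii), (iv)] The set $\partial^\varepsilon p(x)=C^\varepsilon(x)$ is closed and lies between $D^\varepsilon(x)$ and $D^{2\varepsilon}(x)$. Take $\delta=2$.

[(iii) ⟹ (i)] By (2.1), we need only consider $x^*$ with $p^*(x^*)$ finite. Given $\varepsilon>0$, the definition of $p^*$ provides $x$ with $x^*\in\partial^\varepsilon p(x)$. Then $h_x(x^*)\le\delta\varepsilon$, so

$$q(x^*)\le\langle x^*,x\rangle-p(x)+\delta\varepsilon\le p^*(x^*)+\delta\varepsilon.$$

Let $\varepsilon\to0$.

[(iv) ⟹ (iii)] Under (H), Lemma 2.1 gives $p^*=\overline q$. Hence

$$\partial^\varepsilon p(x)=[\overline{h_x}\le\varepsilon]\subset\overline{[h_x<2\varepsilon]}\subset\overline{D^{2\varepsilon}(x)}\subset D^{2\delta\varepsilon}(x).\qquad∎$$

## 4 The deterministic case and the sum of two functions

Suppose the family consists of one function $F:X\times Y\to\mathbb R_\infty$. Then $q$ is convex, being an infimal projection of $F^*$, and $D^\varepsilon(x)=\operatorname{proj}_{X^*}\partial^\varepsilon F(x,0_Y)$. Hypothesis (H) reduces to $F(\cdot,0_Y)=F^{**}(\cdot,0_Y)$.

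Now let $f,g:X\to\mathbb R_\infty$ satisfy $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and take $F(x,y)=f(x+y)+g(x)$. Then $F^*(x^*,y^*)=f^*(y^*)+g^*(x^*-y^*)$. So $p=f+g$, and $q$ is the infimal convolution $f^*\square g^*$. For $x\in\operatorname{dom}p$, the quantity $F^*(x^*,y^*)+p(x)-\langle x^*,x\rangle$ equals

$$\big[f^*(y^*)+f(x)-\langle y^*,x\rangle\big]+\big[g^*(x^*-y^*)+g(x)-\langle x^*-y^*,x\rangle\big].$$

Both brackets are nonnegative, so

$$D^\varepsilon(x)=\bigcup_{\substack{\varepsilon_1+\varepsilon_2=\varepsilon\\ \varepsilon_1,\varepsilon_2\ge0}}\big[\partial^{\varepsilon_1}f(x)+\partial^{\varepsilon_2}g(x)\big].\tag{4.1}$$

With $S^\varepsilon(x):=\partial^\varepsilon f(x)+\partial^\varepsilon g(x)$, this gives

$$D^\varepsilon(x)\subset S^\varepsilon(x)\subset D^{2\varepsilon}(x).\tag{4.2}$$

Finally, if

$$\operatorname{dom}f^*\neq\emptyset\quad\text{and}\quad\operatorname{dom}g^*\ne\emptyset,\tag{4.3}$$

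then $q$ is proper and $q^*=f^{**}+g^{**}$. We can now read off [7, Theorem 4.1].

**Theorem 4.1** *Let $f,g:X\to\mathbb R_\infty$ satisfy $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and let $D^\varepsilon$ be given by* (4.1). *The following are equivalent:*

(i) $(f+g)^*=f^*\square g^*$;

(ii) $\partial^\varepsilon(f+g)(x)=\bigcap_{\eta>0}D^{\varepsilon+\eta}(x)$ *for all $\varepsilon\ge0$ and $x\in X$;*

(iii) *for some $\delta>0$, $\partial^\varepsilon(f+g)(x)\subset D^{\delta\varepsilon}(x)$ for all $\varepsilon>0$ and $x\in X$.*

*If* (4.3) *holds and $(f+g)^{**}=f^{**}+g^{**}$, they are equivalent to:*

(iv) $f^*\square g^*$ *is lsc.*

*If* (4.3) *holds and $f+g=f^{**}+g^{**}$, they are equivalent to each of:*

(v) $\bigcap_{\eta>0}D^{\varepsilon+\eta}(x)=\overline{D^\varepsilon(x)}$ *for all $\varepsilon>0$ and $x\in X$;*

(vi) *for some $\delta>0$, $\overline{D^\varepsilon(x)}\subset D^{\delta\varepsilon}(x)$ for all $\varepsilon>0$ and $x\in X$;*

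(vii) *for some $\delta>0$, $\overline{S^\varepsilon(x)}\subset S^{\delta\varepsilon}(x)$ for all $\varepsilon>0$ and $x\in X$.*

*Proof.* Proposition 3.1 gives the equivalence of (i), (ii) and (iii).

Under the assumptions for (iv), $p^{**}=q^*$. So $p^*=q^{**}=\overline q$ by Lemma 2.1, and (i) is equivalent to (iv).

Under the last assumptions, (H) holds. Then (i) is equivalent to (v) by Theorem 3.1, and to (vi) by Proposition 3.1. By (4.2), each of (vi) and (vii) implies the other, with $2\delta$ in place of $\delta$. ∎

Theorem 3.2 applied to (4.1) gives [7, Proposition 4.2]. Corollary 3.1(a) yields a one-point version of the first criterion in [7, Proposition 4.1].

**Corollary 4.1** *Assume* (4.3) *and $f+g=f^{**}+g^{**}$. Suppose that, for one point $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, the set* (4.1) *at $x=x_0$ is closed for every $\varepsilon>0$. Then $(f+g)^*=f^*\square g^*$ on $X^*$, and the infimal convolution is attained at every $x^*\notin\partial(f+g)(x_0)$.*
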